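\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Counting the Local Minimizers of the Penalty Problem for SVM with Sparse Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The support vector machine with sparse constraint maximizes the margin while allowing at most $s$ of its $n$ samples in $\R^m$ to violate it. The majorization penalty method of Lu and Li replaces this constraint by a squared distance penalty. We study how many local minimizers the replacement creates, assuming that each class has more than $s$ samples. The constrained model has at most $\binom{m+s+1}{s}$ local minimizers, however large $n$ is. In contrast, for fixed $m\ge2$, fixed $s\ge1$ and any given penalty parameter, we prove that the worst-case number for the penalty problem is $\Theta(n^{\min\{s,\lceil m/2\rceil\}})$. This order is attained on linearly separable data by attracting fixed points of the method. For $m\ge2$ and $n\ge4(m+s)$, we also construct one data set on which the constrained model is convex, while for every penalty parameter there are at least $(2\lfloor n/(4r)\rfloor)^r$ local minimizers, $r=\min\{s,\lfloor m/2\rfloor\}$, each misclassifying more than $n/2-m$ samples. Such data exist for each $\ell_p$ distance with $1<p<\infty$. The $\ell_\infty$ distance creates no additional local minimizers when the model is feasible.

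\medskip\noindent
Support Vector Machine; Sparse Constraint; Majorization Penalty Method; Local Minimizers; Lower Bound.
\end{abstract}

\section{Introduction}

A support vector machine (SVM) \cite{cortes} classifies samples $x_1,\dots,x_n\in\R^m$ with labels $y_1,\dots,y_n\in\{-1,1\}$ by the sign of $\omega^Tx+b$. Put
\[
\theta=\begin{bmatrix}\omega\\ b\end{bmatrix},\qquad
q_i=y_i\begin{bmatrix}x_i\\ 1\end{bmatrix},\qquad
z_i(\theta)=1-q_i^T\theta,\qquad f(\theta)=\frac12\|\omega\|^2 .
\]
The hard-margin model minimizes $f$ subject to all residuals $z_i$ being nonpositive, and the usual soft-margin models charge for the size of the positive residuals. Lu and Li \cite{luli} limit the number of positive residuals by an integer budget $s\ge1$. Their sparse constrained SVM is
\begin{equation}\label{scsvm}
\min_{\theta\in\R^{m+1}} f(\theta)\quad\text{s.t.}\quad z(\theta)\in\Omega_s:=\{z\in\R^n \mid \|z_+\|_0\le s\}.
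\end{equation}
Following \cite{zxq}, they choose a penalty parameter $\rho>0$ and pass to
\begin{equation}\label{penalty}
\min_{\theta\in\R^{m+1}} F_\rho(\theta):=f(\theta)+\frac\rho2\dist(z(\theta),\Omega_s)^2 .
\end{equation}
Their majorization penalty method (\texttt{MPM}) for (\ref{penalty}) solves one linear system per iteration. Their convergence theorem says that an accumulation point with distinct residuals is stationary for (\ref{penalty}).

How much this guarantee says about (\ref{scsvm}) depends on the local minimizers of (\ref{penalty}). One might hope that they are perturbations of those of (\ref{scsvm}), at least for a well chosen $\rho$, or that they are not much more numerous. We show that both hopes fail, and we find the exact order of the failure for fixed $m$ and $s$.

Local solutions of related models have been studied mainly through optimality conditions. Wang et al.\ \cite{wang} treated the SVM with 0-1 loss, and Zhou, Pan and Xiu \cite{zpx} treated optimization under the constraint in (\ref{scsvm}). Zhang, Xiu and Qi \cite{zhang} developed a duality theory for local minimizers of the 0-1 loss SVM, compared them with those of the ramp loss, and noted the cost of enumerating them. The penalty in (\ref{penalty}) is a trimmed squared hinge loss. It is therefore a minimum of convex functions indexed by subsets, a representation that underlies both local and exact algorithms for least trimmed squares \cite{rvd,klouda}.

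The closest counting results come from discrete geometry. Clarkson \cite{clarkson}, Matou\v{s}ek \cite{matousek}, and G\"artner and Welzl \cite{gw} bounded the number of local optima with few violated constraints independently of $n$. Our bound for (\ref{scsvm}) is an instance of this known principle. Clarkson and Shor \cite{cs} bounded the number of small subsets of a point set that a hyperplane can cut off, and this yields our upper bound for (\ref{penalty}). However, such a subset gives a local minimizer only if retraining without it leaves the largest residuals on that same subset. We are not aware of earlier work showing that this can happen for the largest possible order of subsets.

{\bf Our Contribution.} Suppose that each class has more than $s$ samples. For fixed $m\ge2$ and $s\ge1$ and any given $\rho$, we prove that the largest number of local minimizers of (\ref{penalty}) is
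\[
\Theta\big(n^{\min\{s,\lceil m/2\rceil\}}\big)
\]
(Theorem \ref{main}), whereas (\ref{scsvm}) has at most $\binom{m+s+1}{s}$. Summed over all budgets $s\le n/4$, the largest number is $\Theta(n^{m+1})$ (Theorem \ref{budgets}). We then show that tuning $\rho$ does not remove the extra minimizers (Theorem \ref{allrho}). For example, take $n=1000$, $m=20$ and the ratio $s/n=10\%$ used in \cite{luli}. There are data for which (\ref{scsvm}) is convex and its solution misclassifies $100$ samples, while for every $\rho>0$, \texttt{MPM} has at least $50^{10}$ attracting fixed points that each misclassify $500$ samples. This construction works for each $\ell_p$ distance with $1<p<\infty$. For $p=\infty$ and feasible data, the local minimizers correspond exactly to those of (\ref{scsvm}).

Section 2 contains the upper bounds. Section 3 gives the matching lower bounds for a given $\rho$. Section 4 treats all values of $\rho$ at once, as well as other distances. Section 5 concludes.

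{\bf Notation.} We write $t_+=\max\{t,0\}$, applied to vectors componentwise, and $\|\cdot\|_0$ for the number of nonzero entries. The Euclidean norm is $\|\cdot\|$, the $\ell_p$ distance is $\dist_p$, and $\dist=\dist_2$. The coordinate vectors are $e_j$, and $\boldsymbol 1$ is the all-ones vector. As in \cite{luli}, $P=[I_m\ 0]$, and $\bar Q$ is the matrix with rows $q_i^T$.

\section{Upper Bounds on the Number of Local Minimizers}

In this section, we describe the local minimizers of the penalty problem and bound their number. We work under the following assumption. Without it, a constant classifier solves (\ref{scsvm}).

\medskip\noindent{\bf Assumption A.} Each class contains more than $s$ samples.
\medskip

For $1<p<\infty$ and $S\subset\{1,\dots,n\}$, define
\[
F_{\rho,p}(\theta)=f(\theta)+\frac\rho p\dist_p(z(\theta),\Omega_s)^p,\qquad
F^S(\theta)=f(\theta)+\frac\rho p\sum_{i\notin S}z_i(\theta)_+^p .
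\]
Thus $F_\rho=F_{\rho,2}$, and each $F^S$ is convex and differentiable. Since $\Omega_s$ is the union of the sets $\{z\mid z_i\le0\text{ for }i\notin S\}$ over $|S|=s$, we have
\begin{equation}\label{minS}
F_{\rho,p}(\theta)=\min_{|S|=s}F^S(\theta).
\end{equation}
The minimum is attained whenever $S$ indexes $s$ largest entries of $z(\theta)$.

\begin{proposition}\label{basic}
Let Assumption A hold and let $|S|=s$.
\begin{itemize}
\item[(i)] $F^S$ has a unique minimizer $\theta^S$, and $z_i(\theta^S)>0$ for some $i\notin S$.
\item[(ii)] If $\theta$ is a local minimizer of $F_{\rho,p}$ and $S$ indexes $s$ largest entries of $z(\theta)$, then $\theta=\theta^S$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) On a sublevel set of $F^S$, the vector $\omega$ is bounded. Both classes have a sample outside $S$, so $b$ is bounded as well, and a minimizer exists. Suppose that $z_i\le0$ for all $i\notin S$ at a minimizer. Then $\nabla F^S=0$ gives $\omega=0$, and the two classes give $b\ge1$ and $b\le-1$, a contradiction. All minimizers have the same $\omega$, by strict convexity of $\|\omega\|^2$. A positive residual outside $S$ makes $F^S$ strictly convex in $b$ near a minimizer, so $b$ is also unique.

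(ii) We have $F^S\ge F_{\rho,p}$, with equality at $\theta$. Hence $\theta$ is a local, and so a global, minimizer of $F^S$.
\end{proof}

We call a set $S$ of size $s$ \emph{regular} if no entry of $z(\theta^S)$ is zero and
\[
\min_{i\in S}z_i(\theta^S)>\max_{i\notin S}z_i(\theta^S).
\]
Different regular sets give different points $\theta^S$. All our lower bounds count regular sets, and the next proposition shows that \texttt{MPM} can converge to each of the corresponding points. The \texttt{MPM} iteration \cite[Section 4.2]{luli} is
\begin{equation}\label{mpm}
W\theta^{k+1}=\rho\bar Q^T\big(\boldsymbol 1-\Pi_{\Omega_s}(z(\theta^k))\big),\qquad W:=P^TP+\rho\bar Q^T\bar Q,
\end{equation}
where $\Pi_{\Omega_s}$ is a Euclidean projection onto $\Omega_s$.

\begin{proposition}\label{attract}
Let Assumption A hold and let $S$ be regular. Then $\theta^S$ is a strict local minimizer of $F_{\rho,p}$. If $p=2$, it is also an attracting fixed point of \texttt{MPM}: the iteration converges linearly to $\theta^S$ from every sufficiently close starting point.
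\end{proposition}

\begin{proof}
Near $\theta^S$ we have $F_{\rho,p}=F^S$, which proves the first claim. Let $p=2$ and $I=\{i\notin S\mid z_i(\theta^S)>0\}$. Near $\theta^S$, the vector $z-\Pi_{\Omega_s}(z)$ equals $z$ on $I$ and vanishes elsewhere. Therefore (\ref{mpm}) becomes
\[
\theta^{k+1}=\theta^k-W^{-1}\nabla F^S(\theta^k)=\theta^k-W^{-1}H(\theta^k-\theta^S),
\]
where $H=P^TP+\rho\sum_{i\in I}q_iq_i^T$. Since $I\ne\emptyset$ and the last entry of each $q_i$ is $\pm1$, we have $0\prec H\preceq W$. The step is thus a contraction towards $\theta^S$ in the norm $(\theta^TW\theta)^{1/2}$.
\end{proof}

For comparison, we first bound the number of local minimizers of (\ref{scsvm}). Bounds of this type are known \cite{clarkson,matousek,gw}. We include a proof that needs no general position.

\begin{proposition}\label{constrained}
Under Assumption A, problem (\ref{scsvm}) has at most $\binom{m+s+1}{s}$ local minimizers.
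\end{proposition}

\begin{proof}
Let $\theta$ be a local minimizer and $V=\{i\mid z_i(\theta)>0\}$. The polyhedron defined by $z_i\le0$, $i\notin V$, lies in the feasible set, so $\theta$ minimizes $f$ over it. Assumption A gives $\omega\ne0$. By the KKT conditions and Carath\'eodory's theorem for cones, there is a nonempty set $B$ with $|B|\le m+1$ such that
\[
\begin{bmatrix}\omega\\0\end{bmatrix}=\sum_{i\in B}\alpha_iq_i,\qquad \alpha_i>0\ \text{ and }\ z_i(\theta)=0\quad(i\in B).
\]
Suppose that $f(\theta')\le f(\theta)$ and $z_i(\theta')\le0$ for all $i\in B$. Then $\omega^T(\omega'-\omega)=-\sum_{i\in B}\alpha_iz_i(\theta')\ge0$, which forces $\omega'=\omega$. The sum then vanishes, so $z_i(\theta')=0$ on $B$ and $\theta'=\theta$.

List any $N$ distinct local minimizers in nondecreasing order of $f$, with their sets $V_j$ and $B_j$. We have shown that $V_j\cap B_j=\emptyset$, and $V_i\cap B_j\ne\emptyset$ for $i<j$. The skew Bollob\'as theorem \cite{frankl,kalai} states that such a system with $|V_j|\le s$ and $|B_j|\le m+1$ has $N\le\binom{m+s+1}{s}$.
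\end{proof}

For the penalty problem we use the theorem of Clarkson and Shor \cite{cs}. For fixed $d$ and $n$ points in general position in $\R^d$, it states that open halfspaces cut off $O(n^{\lfloor d/2\rfloor}s^{\lceil d/2\rceil})$ subsets of size at most $s$.

\begin{theorem}\label{upper}
Let Assumption A hold, $1<p<\infty$ and $\rho>0$. Then $F_{\rho,p}$ has at most $\binom ns$ local minimizers. Moreover, the numbers of local minimizers for the budgets $1,\dots,s$ sum to at most
\[
C_m\,n^{\lceil m/2\rceil}s^{\lfloor m/2\rfloor+1},
\]
where $C_m$ depends only on $m$.
\end{theorem}

\begin{proof}
The first bound follows from Proposition \ref{basic}. In particular, there are finitely many pairs $(t,\theta)$ such that $t\le s$ and $\theta$ is a local minimizer for the budget $t$. Perturb the $q_i$ to points $\tilde q_i$ in general position, and perturb each such $\theta$ to a point $\tilde\theta$ for which the values $\tilde q_i^T\tilde\theta$ are distinct. Small perturbations preserve all strict inequalities among the values $q_i^T\theta$.

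Let $S$ index the $t$ smallest values $\tilde q_i^T\tilde\theta$. It is cut off from $\{\tilde q_i\}$ by an open halfspace, and it indexes $t$ largest entries of $z(\theta)$. By Proposition \ref{basic}, $S$ determines $(t,\theta)$. Now apply the Clarkson--Shor bound with $d=m+1$.
\end{proof}

\section{Lower Bounds for a Given Penalty Parameter}

Throughout this section, $p=2$. We first show that SVM data can imitate a sum of independent problems in one or two variables. We then design a two-variable problem with many solutions.

\subsection{Assembling Data from Blocks}

A \emph{block} consists of a weight $\lambda>0$ and a finite list of affine functions
\[
\zeta_i=c_i+a_iv-u .
\]
A \emph{planar} block has the variables $(u,v)\in\R^2$. A \emph{scalar} block has all $a_i=0$ and only the variable $u$. For a set $S$ of its indices, let
\[
\Phi^S=\lambda u+\frac12\sum_{i\notin S}(\zeta_i)_+^2 .
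\]
Given $T>0$, we call $S$ \emph{$T$-stable} if $\Phi^S$ has a stationary point with positive definite Hessian at which
\[
\zeta_i>T\quad(i\in S),\qquad \zeta_i<T\ \text{ and }\ \zeta_i\ne0\quad(i\notin S).
\]
The common level $T$ matters because the projection onto $\Omega_s$ compares residuals from different blocks.

\begin{proposition}\label{assemble}
Consider $h\ge2$ blocks, of which the first $r$ are planar and the others scalar. Suppose that their weights satisfy $\sum_j\sigma_j\lambda_j=0$ for some signs $\sigma_j\in\{-1,1\}$. For any $\rho,T>0$, there is a linearly separable data set in $\R^{h+r-1}$, with one sample of label $\sigma_j$ for each function of block $j$, that has the following property. If $S$ is a union of $T$-stable sets, one from each block, and Assumption A holds for $s=|S|$, then $S$ is regular for that budget.
\end{proposition}

\begin{proof}
Let $\bar\lambda=\sum_j\lambda_j$. The hyperplane of $\R^h$ orthogonal to $(\sigma_j\lambda_j)_j$ contains $\boldsymbol1$ but not $\sigma$. Form an invertible $h\times h$ matrix whose first column is $\sigma$ and whose other columns are a basis of this hyperplane, the last being $\boldsymbol1$. Write its $j$-th row as $(o_j^T,1)$, where $o_j\in\R^{h-1}$. Then
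\[
e_1^To_j=\sigma_j,\qquad \sum_j\sigma_j\lambda_jo_j=\bar\lambda e_1 .
\]
Define linear maps $D:\R^h\to\R^{h-1}$ and $d:\R^h\to\R$ by the equations $\sigma_j(o_j^TDu+d(u))=u_j$, $j=1,\dots,h$. Multiplying by $\lambda_j$ and summing gives
\begin{equation}\label{linear}
\bar\lambda\,e_1^TDu=\sum_j\lambda_ju_j .
\end{equation}

Let $\varepsilon>0$ and $\beta=(\rho\varepsilon\bar\lambda)^{-1/2}$. To the function $\zeta_i$ of block $j$, assign the sample
\[
x_i=\beta\begin{bmatrix}o_j-\varepsilon\sigma_jc_ie_1\\ -\sigma_ja_ie_j\end{bmatrix}\in\R^{h-1}\times\R^r,\qquad y_i=\sigma_j,
\]
where the lower part is zero for a scalar block. Make the invertible affine change of variables
\[
\omega=\frac1\beta\begin{bmatrix}e_1+\varepsilon Du\\ \varepsilon v\end{bmatrix},\qquad b=\varepsilon d(u),\qquad (u,v)\in\R^h\times\R^r .
\]
Substitution and (\ref{linear}) give
\begin{align}
\frac{z_i}{\varepsilon}&=\zeta_i+\varepsilon c_i\,e_1^TDu,\label{scaledz}\\
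\frac{F^S-\rho\varepsilon\bar\lambda/2}{\rho\varepsilon^2}
&=\sum_j\lambda_ju_j+\frac{\varepsilon\bar\lambda}{2}\big(\|Du\|^2+\|v\|^2\big)+\frac12\sum_{i\notin S}\big(\zeta_i+\varepsilon c_i\,e_1^TDu\big)_+^2,\label{scaledF}
\end{align}
where each $\zeta_i$ is evaluated at the variables of its own block.

At $\varepsilon=0$, the right side of (\ref{scaledF}) is the sum of the block objectives. If $S$ is a union of $T$-stable sets, this sum has a stationary point with positive definite Hessian at which no $\zeta_i$ vanishes. Near that point, the right side is a polynomial in $(u,v,\varepsilon)$. By the implicit function theorem, the stationary point moves continuously with $\varepsilon$. For small $\varepsilon>0$, it is $\theta^S$ by convexity. By (\ref{scaledz}), its residuals are nonzero, exceed $\varepsilon T$ on $S$, and are below $\varepsilon T$ elsewhere. Hence $S$ is regular. There are finitely many sets $S$, so one $\varepsilon$ serves for all of them.

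Finally, at $(u,v)=0$ we have $q_i^T\theta=1-\varepsilon c_i>0$ for small $\varepsilon$. The data are therefore linearly separable.
\end{proof}

\subsection{A Planar Block with Many Stable Samples}

The next block has three groups of functions. The first consists of the candidates for discarding. The second ensures that discarding candidate $J$ moves $v$ to approximately $J$. The third uses the kink of the hinge loss to hold the residual of the discarded candidate at essentially the same level for every $J$.

\begin{proposition}\label{parabola}
Let $N,M$ be positive integers and $2N<\Lambda<2N+2M$. For every sufficiently large $T$, there is a planar block of weight $\Lambda T$ with $6N+2M+1$ functions that has at least $2N+1$ $T$-stable sets of size one.
\end{proposition}

\begin{proof}
Put $L=4N+2M+1$. With a constant $c$ to be chosen, take
\begin{align*}
\text{(a)}\quad&T+\tfrac12-i^2+2iv-u, && i=-N,\dots,N;\\
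\text{(b)}\quad&c\pm\sqrt{T/M}\,v-u, && M\text{ copies for each sign};\\
\text{(c)}\quad&-l(l\pm L)+(2l\pm L)v-u, && l=-N+\tfrac12,-N+\tfrac32,\dots,N-\tfrac12 .
\end{align*}
In (c), each $l$ gives one function with the upper signs and one with the lower signs.

Fix an integer $J$ with $|J|\le N$, and let $S$ consist of the function (a) with $i=J$. At $(u,v)=(J^2,J)$, the three groups take the values
\[
T+\tfrac12-(i-J)^2,\qquad c\pm\sqrt{T/M}\,J-J^2,\qquad \pm L(J-l)-(J-l)^2 .
\]
Since $\frac12\le|J-l|\le L-1$, the two values in (c) have opposite signs and absolute value at least $\frac12$. The positive one is $L|J-l|-(J-l)^2$.

Let $I$ consist of the functions (a) with $i\ne J$, all functions (b), and the positive functions (c). We have
\begin{gather*}
\sum_i(i-J)^2=(2N+1)J^2+\sum_ii^2,\\
\sum_l|J-l|=J^2+N^2,\qquad \sum_l(J-l)^2=2NJ^2+\sum_ll^2 .
\end{gather*}
Consequently, the values of the functions in $I$ at $(J^2,J)$ sum to
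\[
2NT+2Mc+C_0+\big(L-(2N+1)-2M-2N\big)J^2=2NT+2Mc+C_0,
\]
where $C_0$ depends only on $N$ and $M$. Choose $c$ so that this sum equals $\Lambda T$. The choice does not depend on $J$, and
\[
c/T\longrightarrow(\Lambda-2N)/(2M)\in(0,1)\qquad\text{as }T\to\infty .
\]
Hence, for large $T$, the function in $S$ exceeds $T$ at $(J^2,J)$, the functions in $I$ lie in $(0,T)$, and all others are negative. Each value is at distance at least $\frac12$ from both $0$ and $T$.

Consider the quadratic $\Psi=\Lambda Tu+\frac12\sum_{i\in I}\zeta_i^2$. In what follows, the implied constants do not depend on $T$. At $(J^2,J)$, the choice of $c$ gives $\partial_u\Psi=0$. The three groups contribute $-2JT+O(1)$, $2JT$ and $O(1)$ to $\partial_v\Psi$, so $\partial_v\Psi=O(1)$. The slopes in (b) cancel in the mixed derivative, and therefore
\[
\nabla^2\Psi=\begin{bmatrix}4N+2M&O(1)\\ O(1)&2T+O(1)\end{bmatrix}.
\]
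For large $T$, this matrix is positive definite and the minimizer of $\Psi$ is $(J^2,J)+O(1/T)$. All slopes are $O(\sqrt T)$, so moving to the minimizer changes each function by $O(T^{-1/2})$. This preserves all comparisons with $0$ and $T$. Thus $\Phi^S=\Psi$ near the minimizer, and $S$ is $T$-stable.
\end{proof}

\subsection{The Sharp Orders}

Combining Propositions \ref{assemble} and \ref{parabola} gives our main result.

\begin{theorem}\label{main}
Fix $m\ge2$, $s\ge1$ and $\rho>0$. Over all data sets of $n$ samples in $\R^m$ that satisfy Assumption A, the largest number of local minimizers of (\ref{penalty}) is
\[
\Theta\big(n^{\min\{s,\lceil m/2\rceil\}}\big)\qquad\text{as }n\to\infty,
\]
with constants depending only on $m$ and $s$. The lower bound is attained on linearly separable data by attracting fixed points of \texttt{MPM}.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound, put
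\[
r=\min\{s,\lceil m/2\rceil\},\quad h=m+1-r,\quad N=\Big\lfloor\frac{n-s}{h(4h+7)}\Big\rfloor,\quad M=2hN .
\]
Then $h\ge\max\{r,2\}$. Let $n$ be so large that $N\ge s$. Set
\[
\sigma_1=-1,\quad\Lambda_1=3N(h-1),\qquad \sigma_j=1,\quad\Lambda_j=3N\quad(2\le j\le h).
\]
We have $\sum_j\sigma_j\Lambda_j=0$ and $2N<\Lambda_j<2M$ for all $j$.

Choose one sufficiently large $T$, and give block $j$ the weight $\Lambda_jT$. For $j\le r$, use the planar block of Proposition \ref{parabola}. For $j>r$, use the scalar block consisting of $2M$ copies of $-u$. Its empty set is $T$-stable, since its stationary point has $-u=\Lambda_jT/(2M)\in(0,T)$. Each block has more than $s$ and at most $(4h+7)N$ functions, so we have used at most $n-s$ in total.

To the first block, add $s-r$ copies of $C-u$, and include them in each of its stable sets. Then add copies of $-C-u$ until there are $n$ functions in total. For large $C$, these additions preserve all the stationary points and their stability.

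Choosing one of the $2N+1$ stable sets in each planar block gives $(2N+1)^r$ unions of size $s$. By Proposition \ref{assemble}, all of them are regular for a separable data set in $\R^{h+r-1}=\R^m$. Proposition \ref{attract} completes the proof.
\end{proof}

In the experiments of \cite{luli}, the budget is a fraction of $n$, and several fractions are tried. Scalar blocks show that the summed bound in Theorem \ref{upper} is sharp in this regime too.

\begin{theorem}\label{budgets}
Let $m\ge1$, $\rho>0$ and $n>4(m+1)$. There is a linearly separable data set of $n$ samples in $\R^m$, with more than $n/4$ in each class, on which (\ref{penalty}) has at least $\lfloor s/(m+1)^2\rfloor^m$ local minimizers for every budget $s\le n/4$. Consequently, for fixed $m$ and data with more than $n/4$ samples in each class, the largest total over these budgets is $\Theta(n^{m+1})$.
\end{theorem}

\begin{proof}
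Put $h=m+1$, $K=\lfloor n/h\rfloor$ and $T=2$. Take $h$ scalar blocks, each with the functions $\zeta_l=-4l-u$, $l=0,\dots,K-1$. Give $\lfloor h/2\rfloor$ blocks the sign $-1$ and the weight $1/\lfloor h/2\rfloor$. Give the others the sign $1$ and the weight $1/\lceil h/2\rceil$. Each class then has at least $(n-h)/3>n/4$ samples.

For $0\le t\le K-1$, the set $\{l\mid l<t\}$ is $T$-stable. Indeed, at the stationary point we have $\zeta_t=\lambda\in(0,1]$, the earlier functions exceed $4$, and the later ones are negative. Pad to $n$ functions as in the previous proof. By Proposition \ref{assemble}, every decomposition $s=t_1+\dots+t_h$ with $0\le t_j\le K-1$ gives a regular set.

Choose $t_1,\dots,t_m$ to be any integers in $[s/h-s/h^2,\,s/h]$, and let $t_h$ be the remainder. Every $t_j$ then lies between $0$ and $2s/h\le n/(2h)\le K-1$. This gives at least $\lfloor s/h^2\rfloor^m$ decompositions. Summing over $s$ and applying Theorem \ref{upper} proves the last claim.
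\end{proof}

\section{Changing the Penalty Parameter or the Distance}

The data in Section 3 depend on $\rho$. In this section, we construct data that work for all $\rho$ at once, and on which the local minimizers are poor classifiers.

\subsection{One Data Set for All Penalty Parameters}

Given vectors $a_1,\dots,a_{n_+}\in\R^m$ and a set $S$ of their indices, let $g_S=\sum_{i\in S}a_i$. We call $S$ \emph{self-selecting} if
\[
g_S^Ta_i>1\quad(i\in S),\qquad g_S^Ta_i<1\quad(i\notin S).
\]

\begin{proposition}\label{embed}
Let $1<p<\infty$. Suppose that $a_1,\dots,a_{n_+}$ split into more than $s$ pairs of opposite vectors, and let $n_-\ge\max\{n_+,\,2s+2m-1\}$. There is a data set in $\R^m$ with $n_+$ positive and $n_-$ negative samples for which the following hold.
\begin{itemize}
\item[(i)] The feasible set of (\ref{scsvm}) is a nonempty convex polyhedron, and (\ref{scsvm}) has exactly one local minimizer.
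\item[(ii)] For every $\rho>0$, each self-selecting set $S$ of size $s$ is regular, and $\theta^S$ misclassifies all $n_+$ positive samples.
\end{itemize}
\end{proposition}

\begin{proof}
The positive samples are $\delta a_i$, with $\delta>0$ small. The negative samples are $s$ copies of $-\alpha e_1$, the $2(m-1)$ points $\gamma e_1\pm e_j/\sqrt2$ for $2\le j\le m$, and $n_--s-2(m-1)\ge s+1$ copies of $\gamma e_1$. Here $\alpha,\gamma>0$ are determined by
\[
s\alpha=(n_--s)\gamma,\qquad s\alpha^2+(n_--s)\gamma^2=1 .
\]
With $l$ running over the negative samples, this gives
\begin{equation}\label{moments}
\sum_lx_l=0,\qquad\sum_lx_lx_l^T=I_m .
\end{equation}
Assumption A clearly holds.

(i) A feasible $\theta$ satisfies the margin constraints of both samples in some opposite pair, so $b\ge1$. It also satisfies the constraint of some copy of $\gamma e_1$, so $\omega_1<0$. Hence it misclassifies all $s$ copies of $-\alpha e_1$. The feasible set is therefore the polyhedron defined by the remaining constraints. For small $\delta$, it contains the point $\omega=-3e_1/\gamma$, $b=2$. Thus (\ref{scsvm}) is a feasible hard-margin SVM with both classes present. Its minimum is attained, every local minimizer is global, and the proof of Proposition \ref{constrained} shows that the minimizer is unique.

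(ii) Fix a self-selecting set $S$ of size $s$. Put $\psi(t)=t_+^{p-1}$ and $G_\delta=\frac1p\sum_{i\notin S}(z_i)_+^p$, so that $F^S=f+\rho G_\delta$. Since $0<n_+-s<n_-$, there is $b_0\in(-1,0)$ with
\[
(n_+-s)\psi(1-b_0)=n_-\psi(1+b_0).
\]
By (\ref{moments}), the point $\theta_0=(0,b_0)$ is stationary for $G_0$ and the Hessian there is positive definite. It is therefore the unique minimizer of the convex function $G_0$.

We first show that $\theta^S\to\theta_0$ as $\delta\to0$, uniformly in $\rho$. Since $f\ge0=f(\theta_0)$, we have $G_\delta(\theta^S)\le G_\delta(\theta_0)=G_0(\theta_0)$. On any fixed sphere centered at $\theta_0$, uniform convergence of $G_\delta$ to $G_0$ gives $G_\delta>G_0(\theta_0)$ for small $\delta$. By convexity, $\theta^S$ lies inside that sphere. This argument does not involve $\rho$. Below, every $o(1)$ refers to $\delta\to0$ and is uniform in $\rho>0$.

At $\theta^S=(\omega,b)$, stationarity in $\omega$ reads
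\[
\frac\omega\rho+\sum_l\psi(1+b+x_l^T\omega)\,x_l=\delta\sum_{i\le n_+,\ i\notin S}\psi(z_i)\,a_i .
\]
Let $\kappa=\psi'(1+b_0)>0$. By (\ref{moments}) and the mean value theorem, the left side is $\big((\rho^{-1}+\kappa)I_m+o(1)\big)\omega$. Since $\sum_ia_i=0$, the right side is $-\delta\psi(1-b_0)(g_S+o(1))$. As $\rho^{-1}+\kappa\ge\kappa$, we obtain
\[
\omega=-t\,(g_S+o(1)),\qquad t=\frac{\delta\,\psi(1-b_0)}{\rho^{-1}+\kappa}>0 .
\]
The positive samples therefore have the residuals
\[
z_i=1-b+\delta t\,\big(g_S^Ta_i+o(1)\big).
\]
Because $S$ is self-selecting, the $s$ largest of these are exactly those in $S$, with a strict gap, once $\delta$ is small. Moreover, the residuals of the positive samples tend to $1-b_0>1$, and those of the negative samples tend to $1+b_0\in(0,1)$. Hence $S$ is regular and every positive sample is misclassified. There are finitely many sets $S$, so one $\delta$ works for all of them and all $\rho$.
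\end{proof}

To obtain many self-selecting sets, we place regular polygons in mutually orthogonal planes. This configuration goes back to Lenz (see \cite{erdos}). Edelsbrunner and Pach \cite{ep} used such circles to maximize the Betti numbers of \v{C}ech complexes.

\begin{theorem}\label{allrho}
Let $1<p<\infty$, $m\ge2$, $s\ge1$ and $n\ge4(m+s)$. Put $r=\min\{s,\lfloor m/2\rfloor\}$. There is a data set of $n$ samples in $\R^m$, satisfying Assumption A, with the following properties.
\begin{itemize}
\item[(i)] Problem (\ref{scsvm}) has a convex feasible set and exactly one local minimizer.
\item[(ii)] For every $\rho>0$, the function $F_{\rho,p}$ has at least
\[
\Big(2\Big\lfloor\frac n{4r}\Big\rfloor\Big)^r
\]
strict local minimizers, each misclassifying more than $n/2-m$ samples. For $p=2$, they are attracting fixed points of \texttt{MPM}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $N=2\lfloor n/(4r)\rfloor$, and write $s=k_1+\dots+k_r$ with $k_j\in\{\lfloor s/r\rfloor,\lceil s/r\rceil\}$. Since $n\ge4s+8r$, we have $1\le k_j<N/2$. Put
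\[
A_j=\frac{\sin(\pi k_j/N)}{\sin(\pi/N)},\qquad R_j=\big(A_j\cos(\pi k_j/N)\big)^{-1/2}.
\]
For $j=1,\dots,r$, take the vertices of a regular $N$-gon of radius $R_j$, centered at the origin, in the plane spanned by $e_{2j-1}$ and $e_{2j}$. These $n_+=rN$ vectors form $rN/2>s$ opposite pairs. Also, $n/2-m<n_+\le n/2$, so $n_-=n-n_+$ satisfies the hypothesis of Proposition \ref{embed}.

Let $S$ consist of $k_j$ consecutive vertices of the $j$-th polygon, for each $j$. The component of $g_S$ in the $j$-th plane has length $R_jA_j$ and points to the middle of the chosen arc. A vertex at angle $\varphi\in[0,\pi]$ from this direction has inner product
\[
R_j^2A_j\cos\varphi=\frac{\cos\varphi}{\cos(\pi k_j/N)}
\]
with $g_S$. The chosen vertices have $\varphi\le\pi(k_j-1)/N$, and the others have $\varphi\ge\pi(k_j+1)/N$. Hence all $N^r$ such sets are self-selecting. Apply Propositions \ref{embed} and \ref{attract}.
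\end{proof}

\begin{remark}
For fixed $m$ and $s$, Theorem \ref{upper} shows that the exponent $r$ is optimal for every $1<p<\infty$ when $m$ is even or $s\le m/2$. The minimizers above have value at least $\rho(n_+-s)/p$, while the minimum of $F_{\rho,p}$ is at most the optimal value of (\ref{scsvm}). Their ratio to the global minimum therefore tends to infinity as $\rho\to\infty$.
\end{remark}

\subsection{The $\ell_\infty$ Distance}

We finally show that Theorem \ref{allrho} does not extend to $p=\infty$. Let $\mu(\theta)$ be the $(s+1)$-th smallest of the numbers $q_i^T\theta$. It is continuous and positively homogeneous, and $\theta$ is feasible for (\ref{scsvm}) exactly when $\mu(\theta)\ge1$. This description by a quantile of the margins is that of the value-at-risk SVM \cite{var}. Define
\[
F_{\rho,\infty}(\theta):=f(\theta)+\frac\rho2\dist_\infty(z(\theta),\Omega_s)^2=f(\theta)+\frac\rho2\big(1-\mu(\theta)\big)_+^2 .
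\]

\begin{proposition}\label{infty}
Let Assumption A hold and let (\ref{scsvm}) be feasible. For every $\rho>0$, the map $\theta\mapsto\theta/\mu(\theta)$ is a bijection from the local minimizers of $F_{\rho,\infty}$ onto those of (\ref{scsvm}). Corresponding points define the same classifier.
\end{proposition}

\begin{proof}
Assumption A gives $\mu(0,b)=-|b|$. If $\theta\ne0$ and $\mu(\theta)\le0$, then $\omega\ne0$ or $\mu(\theta)<0$, so $F_{\rho,\infty}(t\theta)$ is strictly increasing in $t>0$. At $\theta=0$, the function decreases to first order in the direction of any feasible point. Hence every local minimizer lies in the open cone $\{\mu>0\}$.

Let $\Sigma=\{\mu=1\}$, on which $f>0$. The map $(t,\bar\theta)\mapsto t\bar\theta$ is a homeomorphism from $(0,\infty)\times\Sigma$ onto this cone, and
\[
F_{\rho,\infty}(t\bar\theta)=t^2f(\bar\theta)+\frac\rho2(1-t)_+^2 .
\]
The right side is strictly increasing in $f(\bar\theta)$ and strictly convex in $t$. Thus $t\bar\theta$ is a local minimizer exactly when $\bar\theta$ is a local minimizer of $f$ on $\Sigma$ and $t=\rho/(\rho+2f(\bar\theta))$. In the same coordinates, (\ref{scsvm}) minimizes $t^2f(\bar\theta)$ over $t\ge1$. Its local minimizers are therefore precisely those of $f$ on $\Sigma$.
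\end{proof}

\section{Conclusions}

Under Assumption A and for fixed $m\ge2$ and $s\ge1$, penalizing the sparse constraint raises the worst-case number of local minimizers from a constant to $\Theta(n^{\min\{s,\lceil m/2\rceil\}})$. On suitable data, \texttt{MPM} has many attracting fixed points that are poor classifiers for every $\rho$, even though the constrained model is convex. The convergence theorem of \cite{luli} therefore cannot be strengthened to global optimality, or to a bound of $s$ on the training errors, without conditions on the data or the starting point. The $\ell_\infty$ distance avoids the extra minimizers, but the majorization in \cite{luli} is specific to the Euclidean distance.

Two questions remain open. For odd $m$ and $s>m/2$, our matching lower bound uses data that depend on $\rho$, and we do not know whether one data set attains it for all $\rho$. For a single budget $s$ that grows with $n$, we have not determined the exact order.

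\begin{thebibliography}{99}

\bibitem{clarkson} K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. \emph{Discrete Comput. Geom.}, 10:427--433, 1993.

\bibitem{cs} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421, 1989.

\bibitem{cortes} C. Cortes and V. Vapnik. Support-vector networks. \emph{Machine Learning}, 20:273--297, 1995.

\bibitem{ep} H. Edelsbrunner and J. Pach. Maximum Betti numbers of \v{C}ech complexes. In \emph{40th International Symposium on Computational Geometry}, 2024.

\bibitem{erdos} P. Erd\H{o}s. On sets of distances of $n$ points in Euclidean space. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5:165--169, 1960.

\bibitem{frankl} P. Frankl. An extremal problem for two families of sets. \emph{European J. Combin.}, 3:125--127, 1982.

\bibitem{gw} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25:569--590, 2001.

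\bibitem{kalai} G. Kalai. Intersection patterns of convex sets. \emph{Israel J. Math.}, 48:161--174, 1984.

\bibitem{klouda} K. Klouda. An exact polynomial time algorithm for computing the least trimmed squares estimate. \emph{Comput. Statist. Data Anal.}, 84:27--40, 2015.

\bibitem{luli} S. Lu and Q. Li. A majorization penalty method for SVM with sparse constraint. arXiv:2105.07121, 2021.

\bibitem{matousek} J. Matou\v{s}ek. On geometric optimization with few violated constraints. \emph{Discrete Comput. Geom.}, 14:365--384, 1995.

\bibitem{rvd} P. J. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. \emph{Data Min. Knowl. Discov.}, 12:29--45, 2006.

\bibitem{var} P. Tsyurmasto, M. Zabarankin and S. Uryasev. Value-at-risk support vector machine: stability to outliers. \emph{J. Comb. Optim.}, 28:218--232, 2014.

\bibitem{wang} H. Wang, Y. Shao, S. Zhou, C. Zhang and N. Xiu. Support vector machine classifier via $L_{0/1}$ soft-margin loss. arXiv:1912.07418, 2019.

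\bibitem{zhang} P. Zhang, N. Xiu and H. Qi. Local duality for sparse support vector machines. arXiv:2601.20170, 2026.

\bibitem{zpx} S. Zhou, L. Pan and N. Xiu. Heaviside set constrained optimization: optimality and Newton method. arXiv:2007.15737, 2020.

\bibitem{zxq} S. Zhou, N. Xiu and H. Qi. A fast matrix majorization-projection method for penalized stress minimization with box constraints. \emph{IEEE Trans. Signal Process.}, 66:4331--4346, 2018.

\end{thebibliography}

\end{document}
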